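# Limits of Gain Tuning in Gradient-Based Formation Control with Heterogeneous Sensing: Four or More Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** When distance robots and bearing robots run their standard gradient laws over a bipartite graph in the plane, a distorted shape may travel forever at constant velocity. Chan, Jayawardhana and Garcia de Marina found such moving formations for two and three robots, and observed that a large ratio of bearing gain to distance gain removes them. We show that this remedy already fails for four robots. Among trees and complete bipartite graphs, it works for every target exactly on stars. For a chain of four robots, we give an open set of targets having a locally exponentially stable moving formation at every gain ratio. For each complete bipartite graph with $n_{\rm d}\ge2$ distance robots and at least two bearing robots, we give an open set of targets having at least $\binom{n_{\rm d}}{\lfloor n_{\rm d}/2\rfloor}-1$ such formations for every assignment of one positive gain to each robot. In both constructions the desired shape is also locally exponentially stable for all these gains.

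## I. INTRODUCTION

Gradient laws are a standard way to steer a team of robots to a prescribed shape, using either distances [2] or bearings [3]. In the usual setting, the two robots on a link control the same quantity and the team descends one potential. This structure is lost when one robot controls the length of the link and the other its direction.

Chan, Jayawardhana and Garcia de Marina [1] analyzed this heterogeneous setting for two and three robots. They proved local stability of the desired shape and found distorted shapes that translate at constant velocity, some of them attractive. These moving formations require a link to be compressed, and the distance law can resist compression only up to a bound. Raising the ratio $R_{\rm bd}$ of bearing gain to distance gain therefore removes them, and [1] suggests this as a route to global stability, depending on the setup. Chen, Jayawardhana and Garcia de Marina [4] later gave gain conditions under which a robot can join a heterogeneous formation while preserving local stability. To our knowledge, it has remained open whether gains can remove the moving formations of larger teams.

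Other obstructions are known for homogeneous teams. Inconsistent measurements make formations drift [5], [6], whereas here the measurements are exact and the constraints are consistent. Belabbas [7] showed that each robust control law for a certain directed four-robot distance formation has an undesired stable equilibrium for some open set of targets. Here one open set of targets defeats all gains, and the attractors move. Triangulated distance formations have exponentially many stable shapes [8], but those are at rest and satisfy every constraint.

In this work we obtain three results for the laws of [1].

1. On a four-robot chain, an open set of targets has a stable moving formation at every gain ratio. It survives any change of the distance laws that keeps their slopes positive and their values unbounded beyond the desired distances (Theorem 1).
2. Giving each robot its own gain does not suffice either. On every complete bipartite graph other than a star, an open set of targets has stable moving formations for all such gains. Their number can grow exponentially, also on suitable graphs of maximum degree four (Theorem 2 and its corollaries).
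3. Among trees and complete bipartite graphs, the gain ratio can remove the moving formations of every target exactly when the graph is a star (Theorem 3).

In the first two results the desired shape remains stable, so an analysis near it cannot detect the failure. As in [1], a bearing robot weights all its links equally.

Section II states the problem. Sections III, IV and V treat stars, trees and graphs with cycles. Section VI evaluates two examples, and Section VII concludes. One technical point is proved in the Appendix.

*Notation.* We write $x^{\sf H}$ for the conjugate transpose, $g^\perp$ for $g\in\mathbb R^2$ rotated by $90^\circ$, and $\mathrm e_1=(1,0)$. We put $\mathbf 1=(1,\dots,1)^\top\otimes I_2$ and call the vectors $\mathbf 1y$, real or complex, *translations*.

## II. PRELIMINARIES

### A. Graphs and formations

The $n\ge2$ robots are the vertices of a connected bipartite graph. Its classes are the set $\mathcal D$ of $n_{\rm d}$ distance robots and the set $\mathcal B$ of $n_{\rm b}$ bearing robots. Each link is sensed from both ends, and $\mathcal N_i$ is the set of neighbors of $i$. The graph is a *star* if $\min(n_{\rm d},n_{\rm b})=1$. Every setup with at most three robots is a star.

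A *configuration* is a vector $p=(p_1,\dots,p_n)\in\mathbb R^{2n}$ in which neighbors occupy different points. On a link we put $z_{ij}=p_j-p_i$, $d_{ij}=\|z_{ij}\|$ and $g_{ij}=z_{ij}/d_{ij}$. A *target* is a configuration $p^\star$ with all positions distinct. It supplies the desired values $z^\star_{ij}$, $d^\star_{ij}$ and $g^\star_{ij}$.

### B. Gradient-based control laws

The closed loop is

$$\dot p_i=K_iF_i(p;p^\star),\qquad K_i>0, \tag{1}$$

where

$$F_i=\sum_{j\in\mathcal N_i}\big(d_{ij}^2-(d_{ij}^{\star})^2\big)z_{ij}\quad(i\in\mathcal D),\qquad F_j=\sum_{i\in\mathcal N_j}(g_{ji}-g_{ji}^\star)\quad(j\in\mathcal B). \tag{2}$$

The *two-gain law* of [1] has $K_i=K_{\rm d}$ on $\mathcal D$ and $K_j=K_{\rm b}$ on $\mathcal B$. Its gain ratio is $R_{\rm bd}=K_{\rm b}/K_{\rm d}$.

### C. Problem formulation

A configuration is *moving* if all robots have the same velocity $w\neq0$ there. Equilibrium and moving configurations are the rest points of the dynamics modulo translations. We call such a configuration *stable* if the Jacobian of these reduced dynamics is Hurwitz. All nearby initial configurations then converge exponentially to its shape and velocity.

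A stable moving configuration rules out almost global convergence to the target. We ask whether, for a given target, the gains can be chosen so that no moving configuration exists, or at least no stable one.

## III. THE STAR SETUPS

We first extend the remedy of [1] to stars of any size.

**Proposition 1 (Stars).** *For every target on a star, the two-gain law has no moving configuration once $R_{\rm bd}$ is large enough.*

*Proof.* Let robot 1 be the center, and suppose that the team moves with velocity $w\ne0$. For each leaf $k$, put

$$f_k=K_{\rm d}d_{1k}\big(d_{1k}^2-(d_{1k}^\star)^2\big)\ \ge\ -\tfrac{2}{3\sqrt3}K_{\rm d}(d_{1k}^\star)^3 .$$

Suppose that $1\in\mathcal D$. Each leaf satisfies $g_{1k}^\star=g_{1k}+w/K_{\rm b}$, and taking norms gives $w^\top g_{1k}=-\|w\|^2/(2K_{\rm b})$. Multiplying $w=\sum_kf_kg_{1k}$ by $w^\top$ then gives $\sum_kf_k=-2K_{\rm b}$. This is impossible when $R_{\rm bd}>\sum_k(d_{1k}^\star)^3/(3\sqrt3)$.

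Suppose that $1\in\mathcal B$, and put $b=\sum_kg_{k1}^\star$. Since $w=f_kg_{k1}$, we have $g_{k1}=\sigma_kw/\|w\|$ and $f_k=\sigma_k\|w\|$ with $\sigma_k=\pm1$. The equation of the center gives

$$\|w\|/K_{\rm b}+\sum_k\sigma_k=\pm\|b\|.$$

Hence $\|w\|\ge s_0K_{\rm b}$, where $s_0$ is the least positive element of $\mathbb Z\pm\|b\|$. Since $\|b\|\le n-1$, some $\sigma_k$ equals $-1$. For that leaf $f_k\le-s_0K_{\rm b}$, which is impossible for large $R_{\rm bd}$. ∎

## IV. THE FOUR-ROBOT CHAIN AND OTHER TREES

Both cases of Proposition 1 rely on a compressed link. We now construct moving configurations in which every link is stretched.

In this section the bearing robots share the gain $K_{\rm b}$, and a distance robot may use any law $\dot p_i=\sum_jf_{ij}(d_{ij})g_{ij}$ with *admissible* functions $f_{ij}$. This means that $f_{ij}$ is $C^1$, vanishes at $d_{ij}^\star$, has positive derivative on $[d_{ij}^\star,\infty)$, and tends to infinity. The distance law in (1) is admissible, even with a separate gain on each link.

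### A. Moving configurations

Consider the chain 1–2–3–4 with $\mathcal D=\{1,3\}$ and $\mathcal B=\{2,4\}$. Write $a=z_{12}$, $b=z_{32}$ and $c=z_{43}$. Link $e\in\{a,b,c\}$ has length $r_e$ and bearing $g_e$. The dynamics are

$$\begin{aligned}\dot p_1&=f_a(r_a)g_a,&\dot p_2&=K_{\rm b}(g_a^\star+g_b^\star-g_a-g_b),\\ \dot p_3&=f_b(r_b)g_b-f_c(r_c)g_c,&\dot p_4&=K_{\rm b}(g_c-g_c^\star).\end{aligned}\tag{3}$$

**Proposition 2 (Chain Moving Configurations).** *Suppose that unit vectors $g_e$ and numbers $t_e\ge0$ satisfy*

$$t_ag_a=g_a^\star+g_b^\star-g_a-g_b=t_bg_b-t_cg_c=g_c-g_c^\star. \tag{4}$$

*For any $K_{\rm b}>0$ and admissible laws, define $r_e\ge d_e^\star$ by $f_e(r_e)=K_{\rm b}t_e$. In the configuration with links $r_eg_e$, every robot has velocity $K_{\rm b}t_ag_a$.*

*Proof.* Admissibility gives a unique $r_e$. The links of a chain can be chosen independently, and substitution in (3) gives the velocity. ∎

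Equation (4) contains neither the gains nor the desired distances. The target is its solution with $g_e=g_e^\star$ and $t_e=0$. Now let $\eta=\sqrt{3/97}$ and choose the unit vectors

$$g_a^\star=\tfrac1{10}(9-4\eta,\,4+9\eta),\quad g_b^\star=\tfrac1{10}(9+4\eta,\,4-9\eta),\quad g_c^\star=\tfrac1{10}(-1,\sqrt{99}). \tag{5}$$

Then (4) also has the solution

$$\begin{gathered}g_a=(1,0),\qquad g_b=\tfrac15(3,4),\qquad g_c=\tfrac1{10}(1,\sqrt{99}),\\ t_a=\frac15,\qquad t_b=\frac{\sqrt{99}}{3\sqrt{99}-4},\qquad t_c=\frac{8}{3\sqrt{99}-4},\end{gathered}\tag{6}$$

for which all four expressions in (4) equal $(1/5,0)$.

### B. Local stability analysis of the equilibrium and moving formations

Let $\gamma$ be the angle from $g_a$ to $g_b$, and $\theta$ the angle from $g_b$ to $g_c$. The following test is also free of gains and distances.

**Lemma 1.** *In Proposition 2, assume that $\sin\theta\ne0$, that $t_c=0$ or $|\cot\theta|\ge1$, and that*

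$$\cos^2\gamma+|\sin\gamma\cos\gamma\cot\theta|<1+t_a. \tag{7}$$

*Then the configuration is stable for every $K_{\rm b}>0$ and all admissible laws.*

*Proof.* The Jacobians of $f_e(r_e)g_e$ and $K_{\rm b}g_e$ with respect to the link vector are

$$H_e=\kappa_eg_eg_e^\top+\tau_eg_e^\perp g_e^{\perp\top},\qquad P_e=\beta_eg_e^\perp g_e^{\perp\top},$$

where $\kappa_e=f_e'(r_e)>0$, $\beta_e=K_{\rm b}/r_e>0$ and $\tau_e=t_e\beta_e\ge0$.

Suppose that the linearized link dynamics have an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. After conjugation we may assume $\operatorname{Im}\lambda\ge0$. An eigenvector satisfies

$$\begin{aligned}(\lambda I+H_a+P_a)\xi_a&=-P_b\xi_b,\\ (\lambda I+H_c+P_c)\xi_c&=H_b\xi_b,\\ (\lambda I+H_b+P_b)\xi_b&=-P_a\xi_a+H_c\xi_c.\end{aligned}$$

Each $H_e+P_e$ is positive definite, so $\xi_b\neq0$ and we can eliminate $\xi_a$ and $\xi_c$. This gives $\det(\lambda I+AP_b+CH_b)=0$, where

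$$A=I-\nu g_a^\perp g_a^{\perp\top},\qquad C=\rho g_cg_c^\top+\mu g_c^\perp g_c^{\perp\top},$$

$$\nu=\frac{\beta_a}{\lambda+\tau_a+\beta_a},\qquad\rho=\frac{\lambda}{\lambda+\kappa_c},\qquad\mu=\frac{\lambda+\beta_c}{\lambda+\beta_c+\tau_c}.$$

Here $|\nu|\le1/(1+t_a)$, $\mu\neq0$, and $\lambda,\rho,\mu$ lie in the closed first quadrant.

We work in the basis $(g_b,g_b^\perp)$, where $g_a^\perp=(\sin\gamma,\cos\gamma)$ and $g_c=(\cos\theta,\sin\theta)$. Put

$$\Delta=\lambda/\kappa_b+C_{11}=\lambda/\kappa_b+\rho\cos^2\theta+\mu\sin^2\theta.$$

Any two numbers $u,u'$ in the closed first quadrant satisfy $\operatorname{Re}(\bar uu')\ge0$. Therefore

$$|\Delta|^2\ge|\rho|^2\cos^4\theta+|\mu|^2\sin^4\theta>0,\qquad|\mu-\rho|^2\le|\mu|^2+|\rho|^2.$$

If $|\cot\theta|\ge1$, these inequalities give $|\Delta|\ge|\mu-\rho|\sin^2\theta$. The same bound holds if $t_c=0$, because then $\mu=1$ and $|\mu-\rho|\le1$. In both cases

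$$T:=-\frac{C_{12}}{\Delta}=\frac{(\mu-\rho)\sin\theta\cos\theta}{\Delta}\qquad\text{satisfies}\qquad|T|\le|\cot\theta|.$$

Expanding the determinant and dividing by $\kappa_b\Delta$ yields

$$0=\lambda+\tau_b(C_{22}+TC_{12})+\beta_b\big[1-\nu(\cos^2\gamma+T\sin\gamma\cos\gamma)\big]. \tag{8}$$

With $y=(T,1)$, the identity $T\Delta+C_{12}=0$ gives

$$C_{22}+TC_{12}=\lambda|T|^2/\kappa_b+\rho|g_c^\top y|^2+\mu|g_c^{\perp\top}y|^2 .$$

So the first two terms of (8) have nonnegative real part. The last term has positive real part by (7) and the bounds on $\nu$ and $T$. This is a contradiction. ∎

**Theorem 1.** *There is an open neighborhood of the desired bearings (5) with the following property. For every target of the chain with bearings in this neighborhood, every $K_{\rm b}>0$ and all admissible distance laws:*

1. *the target is stable;*
2. *there is a stable moving configuration with four distinct positions and velocity $K_{\rm b}v$, where $v\ne0$ depends only on the desired bearings.*

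*For the bearings (5), $v=(1/5,0)$.*

*Proof.* At the target (5), we have $\cos\gamma=0.94$ and $0<\cos\theta<0.15$. Thus $|\cot\gamma|<3$ and $|\cot\theta|<1/3$. Their product is less than one, which is (7) with $t_a=0$. Since $t_c=0$, Lemma 1 applies.

At the solution (6), we have $\cos\gamma=3/5$, $\sin\gamma=4/5$ and

$$1<\cot\theta=\frac{3+4\sqrt{99}}{3\sqrt{99}-4}<\frac74 .$$

The left side of (7) is less than $\frac9{25}+\frac{12}{25}\cdot\frac74=1+t_a$, so Lemma 1 applies again.

Now fix one choice of desired distances, gain and laws, and perturb the desired bearings. The Jacobian of the link dynamics is invertible, so the moving configuration persists by the implicit function theorem. It gives a solution of (4) close to (6). The inequalities $t_e>0$ and those checked above are strict, so they persist. Proposition 2 and Lemma 1 then give the conclusion for all distances, gains and laws.

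Finally, $g_b$ and $g_c$ lie strictly on the same side of the line spanned by $g_a$. Hence the relative positions $a-b$, $b+c$ and $b+c-a$ of the nonadjacent pairs are nonzero. ∎

### C. Other trees

**Proposition 3 (Tree Moving Configurations).** *Every tree other than a star has a target for which a moving configuration exists for every $K_{\rm b}>0$ and all admissible distance laws.*

*Proof.* Call a link *inner* if neither end is a leaf. Since the tree is not a star, each non-leaf has an inner link. For a small $s>0$, choose the bearings $g_{ij}$, with $i\in\mathcal D$ and $j\in\mathcal B$, as follows.

- If $i$ is a leaf, let $g_{ij}=\mathrm e_1$.
- If $j$ is a leaf, let $g_{ij}=(-s/2,-\sqrt{1-s^2/4})$.
- Give the inner links distinct directions, independent of $s$, with positive first and nonzero second coordinate. At each non-leaf distance robot, let one inner link point upward. If it has several, let another point downward.

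For small $s$, each non-leaf distance robot has two links whose cone contains $\mathrm e_1$ in its interior. Giving its other links small coefficients, we can write $s\mathrm e_1=\sum_jt_{ij}g_{ij}$ with all $t_{ij}>0$. At a leaf distance robot, take $t_{ij}=s$.

At a non-leaf bearing robot $j$ of degree $k\ge2$, the $g_{ij}$ are not all equal and do not depend on $s$. For small $s$, the vector $s\mathrm e_1+\sum_ig_{ij}$ has norm less than $k$, so it is a sum of $k$ unit vectors. Take these as the $g_{ij}^\star$. At a leaf bearing robot, take the unit vector $g_{ij}^\star=g_{ij}+s\mathrm e_1$.

Any bearings and lengths are realizable on a tree, and generic desired lengths give a target with distinct positions. The configuration with bearings $g_{ij}$ and lengths determined by $f_{ij}(d_{ij})=K_{\rm b}t_{ij}$ moves with velocity $K_{\rm b}s\,\mathrm e_1$. ∎

## V. SETUPS WITH CYCLES AND INDIVIDUAL GAINS

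We return to (1), now with an arbitrary positive gain for each robot.

### A. Equilibrium configurations

A configuration is *rectilinear* if every link is horizontal or vertical. Direct each horizontal link from its distance robot to its bearing robot, and each vertical link the other way. We call a rectilinear configuration *strong* if this digraph is strongly connected.

A *companion* of a strong configuration $q$ is a strong configuration $q'$ such that:

- each link has the same length in $q'$ as in $q$;
- each bearing robot $j$ has the same sum $\sum_ig_{ji}$ in $q'$ as in $q$;
- at some distance robot, every link that is horizontal in $q$ is vertical in $q'$, and conversely.

For example, place two distance robots at opposite corners of a square and two bearing robots at the other corners. Exchanging the distance robots gives a companion. This is the exchange of bearings behind the flipped three-robot equilibrium of [1].

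**Proposition 4 (Equilibrium Configurations).** *Let $q$ be strong, and let $q'$ be $q$ or a companion of $q$. Then $F(q';q)=0$. For $L^0=-\partial_pF(q';q)$, there is a positive diagonal matrix $\Pi^0$, with $2\times2$ blocks $\Pi_i^0$, such that*

$$\mathbf 1^\top\Pi^0L^0=0,\qquad\operatorname{Re}\,x^{\sf H}\Pi^0L^0x>0\quad\text{unless }x\text{ is a translation}. \tag{9}$$

*In particular, the kernel of $L^0$ consists of the translations.*

*Proof.* The first claim follows from (2). With all link quantities evaluated at $q'$,

$$(L^0x)_i=\sum_{j\in\mathcal N_i}2z_{ij}z_{ij}^\top(x_i-x_j)\quad(i\in\mathcal D),\qquad(L^0x)_j=\sum_{i\in\mathcal N_j}\frac{g_{ij}^\perp g_{ij}^{\perp\top}}{d_{ij}}(x_j-x_i)\quad(j\in\mathcal B).$$

On the first coordinates, $L^0$ therefore acts as a positively weighted Laplacian of the digraph of $q'$. On the second coordinates, it acts as one of the reversed digraph.

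Each of these Laplacians, with arc weights $a_{ik}$, has a positive left null vector $\pi$ by the Perron–Frobenius theorem. The weights $\pi_ia_{ik}$ are balanced at every vertex, which gives the standard identity (see, e.g., [9])

$$\operatorname{Re}\sum_{i\to k}\pi_ia_{ik}\bar\xi_i(\xi_i-\xi_k)=\frac12\sum_{i\to k}\pi_ia_{ik}|\xi_i-\xi_k|^2 .$$

Placing the two null vectors on the diagonal of $\Pi^0$ proves (9). ∎

### B. Moving configurations

Near a companion, a small change of target acts like a measurement mismatch and produces a drift. Formula (11) below is of the type derived for mismatches in [6, Proposition 1]. We need the drift to be nonzero for all gains at once, including arbitrarily unequal ones. For this purpose we normalize the inverse gains to lie in the compact simplex

$$\Sigma=\Big\{\alpha\in\mathbb R^n:\ \alpha_i\ge0,\ \sum_i\alpha_i=1\Big\}.$$

**Proposition 5 (Moving Configurations).** *Let $q'$ be a companion of $q$. There are an open ball $U$ around $q$ and continuous maps $x(p^\star,\alpha)\in\mathbb R^{2n}$ and $v(p^\star,\alpha)\in\mathbb R^2$ on $U\times\Sigma$, vanishing for $p^\star=q$, such that*

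$$F_i(q'+x;p^\star)=\alpha_iv\qquad(i=1,\dots,n). \tag{10}$$

*Outside a relatively closed null set $Z\subset U$, we have $v(p^\star,\alpha)\ne0$ for every $\alpha\in\Sigma$.*

*Proof.* Impose $\mathbf 1^\top x=0$ and put $G=F(q'+x;p^\star)-\alpha\otimes v$. At $p^\star=q$ and $(x,v)=0$, the derivative of $G$ in $(x,v)$ is

$$J_\alpha(x,v)=-L^0x-\alpha\otimes v.$$

If $J_\alpha(x,v)=0$, multiplication by $\mathbf 1^\top\Pi^0$ gives $(\sum_i\alpha_i\Pi_i^0)v=0$. Thus $v=0$, and then $x=0$. So $J_\alpha$ is invertible on all of $\Sigma$, and its inverse is bounded by compactness.

Consequently, for $p^\star$ in a small ball $U$, the map $(x,v)\mapsto(x,v)-J_\alpha^{-1}G$ is a contraction of a small closed ball that does not depend on $(p^\star,\alpha)$. Equation (10) has a unique solution in that ball. By the implicit function theorem, this solution is real analytic in the parameters.

If $v(p^\star,\alpha)=0$ for one $\alpha$, then the same pair $(x,0)$ solves (10) for every $\alpha$. By uniqueness, the set $Z=\{p^\star:v(p^\star,\alpha)=0\}$ does not depend on $\alpha$. It is closed in $U$. By analyticity it is null, provided that $v$ has a nonzero derivative in $p^\star$.

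Let $\partial_h$ denote differentiation in $p^\star$ at $q$ along $h$. From (9) and (10),

$$\Big(\sum_k\alpha_k\Pi_k^0\Big)\partial_hv=\sum_k\Pi_k^0\,\partial_hF_k(q';q). \tag{11}$$

Let $i$ be a distance robot as in the last condition for a companion. Take $h_i=\mathrm e_1$ and $h_k=0$ for $k\ne i$. Then

$$\partial_hF_i=\sum_{j\in\mathcal N_i}2\big(\mathrm e_1^\top(q_j-q_i)\big)(q_j'-q_i').$$

Only links that are horizontal in $q$ contribute, so this vector is vertical. For $j\in\mathcal N_i$, we have $\partial_hF_j=-\mathrm e_1/\|q_j-q_i\|$ if the link is vertical in $q$, and $\partial_hF_j=0$ otherwise. All other terms vanish.

Since $q$ is strong, robot $i$ has a vertical link in $q$. The right side of (11) therefore has negative first coordinate, and $\partial_hv\ne0$. ∎

### C. Local stability analysis of the equilibrium and moving formations

A diagonal Lyapunov matrix classically gives stability for all positive diagonal gains [10]. Here the zero eigenvalues prevent a direct perturbation of that argument. We therefore perturb the weights together with the matrix and compare phases of quadratic forms, in the spirit of [11].

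**Lemma 2.** *Let $L^0$ be as in Proposition 4. There is an $\varepsilon>0$ such that the following holds. If $L$ is real, $L\mathbf 1=0$ and $\|L-L^0\|<\varepsilon$, then $-KL$ is Hurwitz modulo translations for every $K=\operatorname{diag}(K_1,\dots,K_n)\otimes I_2$ with all $K_i>0$.*

*Proof.* For small $\varepsilon$, the matrix $L$ has rank $2n-2$. Its kernel consists of the translations, and its left null space depends continuously on $L$. Project the two rows of $[\Pi_1^0\ \cdots\ \Pi_n^0]$ orthogonally onto this left null space to obtain $[\Pi_1\ \cdots\ \Pi_n]$. The block diagonal matrix $\Pi$ with blocks $\Pi_i$ tends to $\Pi^0$ as $L\to L^0$.

Since $\Pi L\mathbf 1=0$ and $\mathbf 1^\top\Pi L=0$, the form $x^{\sf H}\Pi Lx$ is unchanged when a translation is added to $x$. Apply (9) on the unit sphere orthogonal to the translations. By compactness, there is a $\phi<\pi/2$ such that, for small $\varepsilon$,

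$$x^{\sf H}\Pi Lx\ne0,\qquad|\arg x^{\sf H}\Pi Lx|\le\phi \tag{12}$$

whenever $x$ is not a translation.

Fix $0<\psi<\pi/2-\phi$. Each $\Pi_i^0$ is positive definite. Hence, for small $\varepsilon$ and all nonzero $y\in\mathbb C^2$, the number $y^{\sf H}\Pi_iy$ is nonzero with argument in $[-\psi,\psi]$. Positive combinations stay in this sector. Thus, for all gains and all $x\neq0$,

$$x^{\sf H}\Pi K^{-1}x\ne0,\qquad|\arg x^{\sf H}\Pi K^{-1}x|\le\psi. \tag{13}$$

An eigenvalue modulo translations satisfies $-KLx=\lambda x+\mathbf 1y$, where $x$ is not a translation. If $\lambda=0$, multiplication by $(\mathbf 1y)^{\sf H}\Pi K^{-1}$ and (13) give $y=0$. Then $Lx=0$, a contradiction.

So $\lambda\ne0$, and replacing $x$ by $x+\mathbf 1y/\lambda$ lets us assume $y=0$. Now

$$-\lambda=\frac{x^{\sf H}\Pi Lx}{x^{\sf H}\Pi K^{-1}x},$$

and (12) and (13) give $|\arg(-\lambda)|\le\phi+\psi<\pi/2$. ∎

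**Theorem 2.** *Let $q$ be a strong configuration with $N\ge1$ companions, no two of which are translates. There is an open ball around $q$ such that every target in it, outside a relatively closed null set, has the following properties for all gains $K_1,\dots,K_n>0$:*

1. *the target is stable;*
2. *there are at least $N$ stable moving configurations, no two of which are translates;*
3. *their speeds lie between $C_1\min_iK_i$ and $C_2\min_iK_i$, where $C_1,C_2>0$ do not depend on the gains.*

*Proof.* Apply Proposition 5 to each companion, taking the smallest of the balls and the union of the null sets. Given the gains, put

$$\bar K=\Big(\sum_iK_i^{-1}\Big)^{-1},\qquad\alpha_i=\bar K/K_i.$$

By (10), every robot has velocity $\bar Kv\neq0$ at $q'+x$.

Shrinking the ball makes $x$ small uniformly on $\Sigma$. Different companions then give configurations that are not translates. Moreover, $L=-\partial_pF(q'+x;p^\star)$ is close to the corresponding $L^0$ uniformly in the gains, and $L\mathbf 1=0$. Lemma 2 gives stability. The same lemma with $q'=q$ gives stability of the target.

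For a fixed target, $\|v\|$ is continuous and positive on the compact set $\Sigma$. The speed bounds follow because $\min_iK_i/n\le\bar K\le\min_iK_i$. ∎

### D. Complete bipartite and sparse graphs

**Corollary 1.** *On the complete bipartite graph with $n_{\rm d},n_{\rm b}\ge2$, the conclusions of Theorem 2 hold on a nonempty open set of targets with*

$$N=\binom{n_{\rm d}}{\lfloor n_{\rm d}/2\rfloor}-1,$$

*and no two robots coincide in these moving configurations. For $n_{\rm d}=n_{\rm b}=2$, this holds for every quadrilateral close enough to the unit square whose angles at the two distance robots differ.*

*Proof.* In $q$, place $m_1=\lfloor n_{\rm d}/2\rfloor$ distance robots at $(1,0)$ and the other $m_2$ at $(0,1)$. Place the bearing robots at $(0,0)$ and $(1,1)$, using both points. The arcs follow the cycle

$$(1,0)\to(0,0)\to(0,1)\to(1,1)\to(1,0),$$

so $q$ is strong. Every other choice of the $m_1$ distance robots at $(1,0)$ is a companion, and Theorem 2 applies. The Appendix shows that robots sharing a corner are separated for an open set of these targets.

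For four robots, suppose that $p^\star\in Z$. Then there is an equilibrium $p$ near the companion. Each distance robot has two linearly independent links, so all four lengths are correct. The bearing sums are correct, and their norms determine the angles at the bearing robots. Thus the convex quadrilaterals $p$ and $p^\star$ are congruent, with opposite orientations.

The linear part of this congruence is a reflection that fixes both bearing sums. The angle bisectors at the two bearing robots are therefore parallel. The angle between these lines is half the difference of the other two interior angles, so those two angles are equal. ∎

For $n>4$, the targets of Corollary 1 contain clusters of robots. Neither clusters nor large degrees are necessary.

**Corollary 2.** *The conclusions of Theorem 2 hold on a nonempty open set of targets in each of the following cases.*

1. *The graph is obtained from a connected bridgeless simple graph with at least three vertices by putting a distance robot at each vertex and a bearing robot in the middle of each edge. Here $N=1$.*
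2. *The graph is a string of $k\ge1$ four-cycles, consecutive ones sharing a bearing robot. Here $n=3k+1$, all degrees are at most four, and $N=2^k-1$.*

*In both cases all robots are at least $1/2$ apart, in the targets and in these moving configurations.*

*Proof.* In the first case, the original graph has a strongly connected orientation, by Robbins' theorem that every connected bridgeless graph has one [12]. Put distance robot $i$ at $(i,-i)$, and the bearing robot of the arc $i\to l$ at $(l,-i)$. This configuration is strong, and every bearing sum is $\pm(1,1)$. Exchanging the two coordinates reverses the digraph and preserves the lengths and bearing sums, so it gives a companion.

In the second case, put bearing robots at $(r,r)$ for $0\le r\le k$. Join consecutive ones through distance robots at $(r,r-1)$ and $(r-1,r)$. Each square is a directed cycle. Exchanging the two distance robots in any nonempty set of squares gives a companion.

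All these configurations use distinct integer points, so the separation follows by shrinking the ball. ∎

**Remark 1.** Exponential growth is the largest possible at bounded degree. On a graph with $m$ links, fix $p_1=0$ and introduce the unknowns $\varrho_{ij}=1/d_{ij}$. A moving configuration and its velocity solve $2n$ equations of degree at most three and $m$ equations $\varrho_{ij}^2\|z_{ij}\|^2=1$. A stable one is a nonsingular solution, so Bézout's theorem allows at most $9^n4^m$ of them.

**Theorem 3.** *For a tree or a complete bipartite graph under the two-gain law, the following are equivalent:*

1. *the graph is a star;*
2. *for every target, all sufficiently large gain ratios leave no moving configuration;*
3. *for every target, some gain ratio leaves no moving configuration.*

*Proof.* Proposition 1 shows that the first statement implies the second, which implies the third. If the graph is not a star, the third statement fails by Proposition 3 or Corollary 1. ∎

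## VI. NUMERICAL EXAMPLES

The values below are evaluations of the preceding formulas.

### A. The chain

Take all desired distances equal to $4$, as in [1]. For one distance robot with two bearing neighbors, the proof of Proposition 1 excludes moving configurations when $R_{\rm bd}>24.7$.

For the chain with bearings (5), the lengths of the stable moving configuration solve $r_e^3-16r_e=R_{\rm bd}t_e$:

| $R_{\rm bd}$ | $r_a$ | $r_b$ | $r_c$ | speed |
|---|---|---|---|---|
| 4 | 4.02 | 4.05 | 4.04 | $K_{\rm b}/5$ |
| 1000 | 6.75 | 8.01 | 7.55 | $K_{\rm b}/5$ |

Raising $K_{\rm b}$ at fixed $K_{\rm d}$ makes this formation faster and more distorted.

### B. The square

Put the bearing robots of the target at $(0,0)$ and $(1,1)$, and its distance robots at $(1+\epsilon,0)$ and $(0,1)$. Corollary 1 applies for every small $\epsilon\ne0$. We may take $\Pi_i^0=I_2/2$ on $\mathcal D$ and $\Pi_j^0=I_2$ on $\mathcal B$. For the two-gain law, (11) gives

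$$w=\frac{\epsilon\,(-1,1)+O(\epsilon^2)}{1/K_{\rm d}+2/K_{\rm b}},$$

with an error term that is uniform in the gains.

## VII. CONCLUSIONS & FUTURE WORK

Raising the gain ratio removes the moving formations of every star, and hence of every team of at most three robots. With four robots it can fail, both on a chain and on a cycle. On the chain, no admissible redesign of the distance laws helps. On the cycle, no choice of individual robot gains helps. Larger teams can have exponentially many stable moving formations for all robot gains while the desired shape remains stable.

Our results do not cover bearing robots that weight their links unequally, and we do not know whether such weights can always remove the stable moving formations. Extending Theorem 3 to all bipartite graphs is also open.

## APPENDIX

### Distinct positions in Corollary 1

Let $S$ be the set of distance robots at $(1,0)$ in $q$. Choose small distinct numbers $\delta_1,\dots,\delta_n$, and put

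$$h_i=\delta_i(1,1)+(3,1)\quad(i\in S),\qquad h_i=\delta_i(1,1)\quad(i\notin S).$$

Fix a companion $q'$. It places $r\ge1$ robots of $S$ at $(0,1)$.

In Proposition 4 we may take $\pi_i=1/(\chi_i\,m\,m')$ in each coordinate. Here $m$ counts the robots at the corner of $i$, and $m'$ counts those at the next corner in that coordinate's digraph. The factor $\chi_i$ is $2$ on $\mathcal D$ and $1$ on $\mathcal B$.

First evaluate the right side of (11) with all $\delta_i=0$. A robot of $S$ contributes $(3,1)/m_1$ if it keeps its corner, and $(1,3)/m_2$ otherwise. The other distance robots contribute zero, and the bearing robots together contribute $-(3,1)$. The total is

$$r\Big(\frac1{m_2}-\frac3{m_1},\ \frac3{m_2}-\frac1{m_1}\Big).$$

Since $m_1\le m_2\le2m_1$, its coordinates have strictly opposite signs. For small $\delta_i$, the same is true of $\partial_hv$, for every $\alpha\in\Sigma$.

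Let robots $i\ne k$ share a corner in $q'$. They have the same neighbors and the same positive diagonal block $A$ in $L^0$. Differentiating (10) and subtracting their equations gives

$$\partial_h(x_i-x_k)=A^{-1}(\partial_hF_i-\partial_hF_k)-(\alpha_i-\alpha_k)A^{-1}\partial_hv.$$

If the two robots also share a corner in $q$, the first term is $(\delta_i-\delta_k)(1,1)$. Otherwise it is $\pm(3,1)$ or $\pm(1,3)$, up to $O(\max_l|\delta_l|)$. In every case its coordinates have the same strict sign. The second term is zero or has coordinates of opposite signs. Hence $\partial_h(x_i-x_k)\ne0$ throughout $\Sigma$.

By compactness, for one sufficiently small $\epsilon>0$, the target $q+\epsilon h$ has $v\neq0$ and $x_i\ne x_k$ for all $\alpha\in\Sigma$, all companions and all such pairs. By compactness again, these properties hold on an open neighborhood of that target. Robots at different corners stay apart because $x$ is small. ∎
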